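# Sharp Almost Sure Last-Iterate Rates for Vanilla SGD in Co-coercive Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the squared residual of vanilla stochastic gradient descent can decay almost surely in co-coercive games with an equilibrium. The players use a common stepsize, chosen before the current feedback is seen. For martingale noise whose variance is at most affine in the squared norm of the iterate, Chandak, Tamizholi and Bambos proved a mean-square rate of $O(\log t/t^{1/3})$. The exponent has since been raised to nearly $1/2$. We show that along sample paths the exponent $1/3$ cannot be improved. For every $h_t\to\infty$, we construct one three-player game with i.i.d. finite-variance noise in which every stepsize rule almost surely fails to achieve $O(t^{-1/3}/h_t)$. Conversely, an adaptive rule that knows the co-coercivity and noise constants achieves $o(t^{-1/3})$ under the martingale model. Deterministic schedules are strictly slower in that model: they can guarantee a regular rate $1/\phi_t$ if and only if $\sum_t\phi_t^3/t^2<\infty$. When the noise tails are dominated by a variable with $p\ge2$ moments, the supremum of attainable exponents is $\min\{2(p-1)/(3p),1/2\}$.

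## I. Introduction

Agents in networks and markets often adjust their decisions using noisy gradients of their own utilities. The simplest model of this behavior is vanilla stochastic gradient descent (SGD). Its progress toward a Nash equilibrium (NE) is measured by the squared residual $\|v(x_t)\|^2$, where $v$ is the game gradient and $x_t$ is the current action profile.

Chandak, Tamizholi and Bambos [1] studied these dynamics in co-coercive games under non-vanishing noise. For stepsizes of order $t^{-b}$ with $1/2<b<1$, they proved almost sure convergence without a rate. They also proved a mean-square bound with exponent $\min\{2b-1,1-b\}$, which peaks at $1/3$ when $b=2/3$. Tamizholi, Chandak and Singh [2] then removed the branch $2b-1$, raising the mean-square exponent to nearly $1/2$.

The players, however, experience a single trajectory, and a mean-square bound at each fixed time allows that trajectory to make infinitely many large excursions. We ask which rates hold almost surely at all large times.

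We show that the exponent curve of [1], including the branch removed in [2], is exactly the worst-case almost sure curve. Moreover, no stepsize rule improves on its peak, even if the rule is adaptive and knows the game. The table gives the best almost sure guarantees for the squared residual of vanilla SGD with a common stepsize.

| Noise | Deterministic stepsizes | Adaptive stepsizes |
|---|---|---|
| Martingale model of [1] | $o(1/\phi_t)$ iff $\sum_t\phi_t^3/t^2<\infty$, for regular $\phi$ | $o(t^{-1/3})$ |
| Dominated tails, $2\le p<4$ moments | $o(t^{-2(p-1)/(3p)})$ | the same |
| Dominated tails, $p\ge4$ moments | every exponent below $1/2$, none above | the same |

In the first row, no deterministic schedule guarantees even $O((\log t/t)^{1/3})$. The rates $o(t^{-1/3})$ and $o(t^{-2(p-1)/(3p)})$ cannot be improved by any prescribed factor tending to infinity.

### A. Related Work

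Lin et al. [3] obtained last-iterate rates in co-coercive games under vanishing noise. SGD in these games is a stochastic Krasnosel'skii–Mann iteration, for which residual bounds in expectation appear in [1], [2], [4], [5]. Our upper bounds use the comparison with restarted noiseless trajectories from [2], [5]. Modified iterations have faster mean-square guarantees at a prescribed horizon [6], and our lower bounds do not concern them.

Almost sure last-iterate rates have been studied for objective values in minimization. Liu and Yuan [7] obtained $O(t^{-1/3+\epsilon})$ for smooth convex objectives. Li, Chen and Wang [9] characterized time-uniform rates for deterministic schedules on that class. Closest to our lower bounds are the nearly tight almost sure rates of Ou, Paudice and Wang [8]. They play rare noise shocks against a nearly flat coordinate, through a dichotomy on the conditional probabilities of the shocks. We follow the same plan. Here the criterion is the residual of a game without a potential, and for fewer than four moments our bounds leave no logarithmic gap.

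Without noise, the squared residual is $o(1/t)$ for constant stepsizes, and an infinite-dimensional example shows that this exponent is optimal [10]. The planar rotations used in [2], [11] depend on the horizon. An almost sure lower bound needs one game that is slow at infinitely many times, so we nest infinitely many rotations in one plane.

### B. Outline and Notation

Section II defines the games and presents two examples. Section III describes the dynamics and the noise. Section IV states the results, Section V outlines their proofs, and Section VI concludes. Complete proofs are in the appendices.

Norms are Euclidean, and time starts at $t=1$. We write $\mathbb E_t$ for expectation given $\mathcal F_t$ and $\|\cdot\|_{L^m}$ for the $L^m$ norm of a random variable. The constant $C$ may depend on the instance and change between lines, but it does not depend on time.

## II. Co-coercive Games

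Each of $N$ players chooses an action $x_n\in\mathbb R^d$ and has a continuously differentiable utility $u_n(x)$. The game gradient is $v(x)=(\nabla_{x_n}u_n(x))_{n\le N}$.

**Definition 1.** For $\lambda>0$, the game is *$\lambda$-co-coercive* if, for all $x,x'$,
$$\langle x-x',v(x)-v(x')\rangle\le-\lambda\|v(x)-v(x')\|^2 .$$

In such a game $v$ is $(1/\lambda)$-Lipschitz, and the NE form the closed convex set $\mathcal X^*=\{x:v(x)=0\}$.

**Assumption 1.** The game is $\lambda$-co-coercive and $\mathcal X^*\neq\emptyset$.

### A. Examples of Co-coercive Games

All our lower bounds are built from two games with $\lambda=1/2$. Dividing their utilities by $2\lambda$ gives any other value of $\lambda$.

*1) A single quadratic player.* The action is $w\in\mathbb R$ and the utility is $-w^2/2$, so $v(w)=-w$. With noise, this game penalizes large stepsizes.

*2) Two players with nested rotations.* This game penalizes small stepsizes. Identify the two scalar actions with $z\in\mathbb C$. Given numbers $A_1,A_2,\ldots\ge1$, set
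$$\omega_k=(8A_k)^{-1/2},\qquad \rho_1=1,\qquad \rho_{k+1}=\rho_k\omega_k^2/16,$$
and put $\rho_0=\infty$ and $\omega_0=1$. Define
$$f(r)=\inf_{k\ge1}|r-\rho_k|,\qquad \mu(r)=e^{\mathrm i\omega_k}\frac{f(r)}{r}\quad\text{for }\rho_{k+1}\le r<\rho_k .$$
The game gradient is given by $v(0)=0$ and
$$v(z)=(\bar\mu(|z|)-1)\,z,\qquad \bar\mu(r)=\tfrac12\big(\mu(r)+\mu(r/2)\big).\tag{1}$$
Lemma 4 verifies that this defines a co-coercive game. Near radius $\rho_k/4$, the map $z\mapsto z+v(z)$ is close to a rotation by $\omega_k$. The radius $\rho_k$ depends only on $A_1,\ldots,A_{k-1}$, so this rotation can be made arbitrarily slow after its location is fixed.

## III. Stochastic Gradient Dynamics and Noise Model

From a deterministic starting point $x_1$, the players follow
$$x_{t+1}=x_t+\beta_t\big(v(x_t)+M_{t+1}\big).\tag{2}$$
The process is adapted to a filtration $(\mathcal F_t)$. A *stepsize rule* is any sequence of nonnegative $\mathcal F_t$-measurable variables $\beta_t$. It may use the game, the past and auxiliary randomness, but not $M_{t+1}$. A *schedule* is a deterministic rule. We write $S_t=\sum_{i\le t}\beta_i$.

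The schedules of [1] have the form
$$\beta_t=(t+T_0)^{-b},\qquad \tfrac12<b<1,\quad T_0\ge0,\quad \beta_1\le\lambda .\tag{3}$$
Our basic noise model is also that of [1].

**Assumption 2.** For some $\sigma>0$ and all $t$, we have $\mathbb E_tM_{t+1}=0$ and $\mathbb E_t\|M_{t+1}\|^2\le\sigma^2(1+\|x_t\|^2)$.

One result uses the following additional condition.

**Assumption 3.** There is a random variable $Y\ge0$ with $\mathbb EY^p<\infty$ such that, for all $t$ and $r\ge0$,
$$\mathbb P\big(\|M_{t+1}\|>r(1+\|x_t\|)\mid\mathcal F_t\big)\le\mathbb P(Y>r).$$

This covers i.i.d. additive noise with $p$ moments. It also covers quadratic games whose coefficients are observed through i.i.d. samples with $p$ moments. Whenever we call noise independent or i.i.d., we mean in particular that $M_{t+1}$ is independent of $\mathcal F_t$.

## IV. Main Results

Our first result places a supremum inside the mean-square bound of [1] and removes its logarithm. In this form the branch $2b-1$ is tight.

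**Theorem 1.** *Under Assumptions 1 and 2, the schedule (3) satisfies*
$$\mathbb E\Big[\sup_{s\ge t}\|v(x_s)\|^2\Big]\le C\,t^{-\min\{2b-1,\,1-b\}}.$$
*If $b\le2/3$, a one-player game with independent noise satisfies the reverse inequality for all $t$, with another positive constant.*

We next turn to almost sure rates. Fix $\lambda,\sigma>0$. Call a positive sequence $\phi$ *regular* if it is nondecreasing and unbounded and $\phi_t/\sqrt t$ is nonincreasing.

- A schedule *guarantees* $\phi$ if $\phi_t\|v(x_t)\|^2\to0$ almost surely for every game, starting point and noise satisfying Assumptions 1 and 2.
- A schedule *fails* $\phi$ if $\limsup_t\phi_t\|v(x_t)\|^2=\infty$ almost surely in some such instance with at most two players, scalar actions and independent noise of variance at most $\sigma^2$.

**Theorem 2.** *Let $\phi$ be regular.*

*(a) If $\sum_t\phi_t^3/t^2<\infty$, the schedule $\beta_t=\lambda\phi_t/(\phi_1t)$ guarantees $\phi$.*

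*(b) If $\sum_t\phi_t^3/t^2=\infty$, every schedule fails $\phi$.*

*(c) The schedule (3) guarantees $\phi$ if $\phi_t=O(t^{1-b})$ and $\sum_t\phi_tt^{-2b}<\infty$. Otherwise it fails $\phi$.*

By (c), the worst-case almost sure exponent of (3) is $\min\{2b-1,1-b\}$. It tends to zero as $b\downarrow1/2$, which is where the mean-square exponent is best. At $b=2/3$, the rate $\log t/t^{1/3}$ of [1] just fails along sample paths, while $(\log t)^{1+\epsilon}/t^{1/3}$ holds for every $\epsilon>0$.

An adaptive rule can pass the barrier in (b). For $j=0,1,\ldots$, set $\beta_t=0$ when $8^j\le t<2\cdot8^j$, and let $\bar v_j$ be the average of the feedback $v(x_t)+M_{t+1}$ over these rounds. For $2\cdot8^j\le t<8^{j+1}$, set
$$\beta_t=\frac{c\,\theta_j4^{-j}}{\sqrt{1+\|x_t\|^2}},\qquad \theta_j=\min\{1,2^j\|\bar v_j\|^2\},\qquad c=\frac{\lambda}{1+12\sigma}.\tag{4}$$
This rule requires the players to know $\lambda$ and $\sigma$ and to share the two norms that appear in it.

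**Theorem 3.** *Under Assumptions 1 and 2, the rule (4) gives $\|v(x_t)\|^2=o(t^{-1/3})$ almost surely.*

With dominated tails, adaptivity is unnecessary. For $p\ge2$, define
$$a(p)=\min\Big\{\frac{2(p-1)}{3p},\ \frac12\Big\}.$$

**Theorem 4.** *Let Assumptions 1–3 hold with $2\le p<4$. The schedule (3) with $b=1-a(p)$ gives $\|v(x_t)\|^2=o(t^{-a(p)})$ almost surely.*

For $p=2$, this is the choice $b=2/3$ made in [1]. For $p\ge4$, applying the theorem with smaller moments gives every exponent below $1/2$.

Our main result shows that Theorems 3 and 4 cannot be improved.

**Theorem 5.** *Let $\lambda,\sigma>0$ and $p\ge2$, and let $h_t$ be positive with $h_t\to\infty$. There are a $\lambda$-co-coercive game with three players, scalar actions and a unique NE, a starting point, and i.i.d. symmetric noise with $\mathbb E\|M_{t+1}\|^p\le\sigma^p$, such that every stepsize rule satisfies*
$$\limsup_{t\to\infty}\ h_t\,t^{a(p)}\,\|v(x_t)\|^2=\infty\qquad\text{almost surely}.$$
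*If $p\ge4$, the noise can be taken to be bounded.*

The game and the noise are fixed before the rule is chosen. Taking $h_t=\log(t+1)$ gives a single instance that excludes every exponent above $a(p)$.

## V. Proof Outline

The lemmas below are proved in Appendix II. A *noiseless trajectory* satisfies $y_{t+1}=y_t+\beta_tv(y_t)$, with the same realized stepsizes as (2). Let $y^s$ be the one started from $y^s_s=x_s$.

**Lemma 1.** *Let Assumption 1 hold and let $\beta_t\le\lambda$. The residual is nonincreasing along every noiseless trajectory. For two such trajectories and $s<t$ with $\sum_{i=s}^{t-1}\beta_i>0$,*
$$\|v(y_t)\|\le\|v(y'_s)\|+\|y_s-y'_s\|\Big(\lambda\sum_{i=s}^{t-1}\beta_i\Big)^{-1/2}.$$

Take $y=y^s$ and let $y'$ be the NE nearest to $x_s$. The Lipschitz bound on $v$ then gives
$$\|v(x_t)\|\le\operatorname{dist}(x_s,\mathcal X^*)\Big(\lambda\sum_{i=s}^{t-1}\beta_i\Big)^{-1/2}+\frac{\|x_t-y^s_t\|}{\lambda}.\tag{5}$$
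The next two lemmas control these two terms. The first extends the stability results of [1] to general stepsizes.

**Lemma 2.** *Let Assumptions 1 and 2 hold. Suppose $\beta_t\le\min\{\lambda,\bar\beta_t\}$ for a deterministic square-summable sequence $\bar\beta$. Then $\sup_t\mathbb E\|x_t\|^2<\infty$. Almost surely, $(x_t)$ is bounded and $\sum_t\beta_t\|v(x_t)\|^2<\infty$. If $S_t\to\infty$, then also $\operatorname{dist}(x_t,\mathcal X^*)\to0$ almost surely.*

**Lemma 3.** *Let Assumption 1 hold, let $m\ge2$, and consider a stepsize rule with $\beta_i\le\lambda$. Suppose $x_{i+1}=x_i+\beta_iv(x_i)+\eta_{i+1}$ for $s\le i<t$, where the $\eta_{i+1}\in L^m$ are adapted and $\sum_i\|\mathbb E_i\eta_{i+1}\|\le B$ for a constant $B$. With $Q=\sum_i\|\eta_{i+1}\|^2$ and $C_m$ depending only on $m$,*
$$\Big\|\max_{s\le i\le t}\|x_i-y_i^s\|\Big\|_{L^m}\le C_m\big(B+\|Q^{1/2}\|_{L^m}\big).$$

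Theorems 1–3 use one restart per block of time. Theorem 4 chains restarts over all dyadic scales.

The lower bounds set two constraints against each other. In the nested rotations, the squared residual can be nearly as large as $1/S_t$ at infinitely many times.

**Lemma 4.** *The map (1) is the gradient of a $\frac12$-co-coercive game whose only NE is $0$. Let $z_t$ be a noiseless trajectory with $z_1\ne0$, $\beta_t\to0$ and $v(z_t)\to0$. For every sufficiently large $k$, there is a time $\tau_k$ with*
$$S_{\tau_k}\ge A_k\qquad\text{and}\qquad|v(z_{\tau_k})|^2\ge2^{-11}\rho_k^2/A_k .$$

On the other hand, the quadratic player can converge quickly only if $S_t$ grows slowly.

**Lemma 5.** *Let $p\ge2$, $\sigma>0$ and $a=a(p)$, and let $2\le n_1<n_2<\cdots$ be integers. There is i.i.d. symmetric noise $\xi_t$ with $\mathbb E|\xi_t|^p\le\sigma^p$, bounded if $p\ge4$, with the following property. For any stepsize rule, let $w_1=0$ and $w_{t+1}=(1-\beta_t)w_t+\beta_t\xi_{t+1}$. Almost surely on the event $\{t^aw_t^2\to0\}$,*
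$$\beta_t\to0\qquad\text{and}\qquad S_{n_k}=O(2^kn_k^a)\quad\text{as }k\to\infty .$$

Theorem 5 follows by placing the two games side by side and matching their scales.

## VI. Conclusion

Under finite-variance noise, $1/3$ is the optimal almost sure last-iterate exponent of vanilla SGD in co-coercive games. An integral test describes what deterministic schedules can guarantee, and adaptive stepsizes reach exactly $o(t^{-1/3})$. With dominated tails, the optimal almost sure and mean-square exponents agree precisely when four moments are available.

For $p\ge4$ we have determined only the exponent, and the lower-order factors remain open. Our lower bounds do not cover player-specific stepsizes, clipping of the current feedback, or optimistic updates.

## Appendix I. Proofs for Theorems 1–5

We use four classical facts about adapted sequences.

- **Robbins–Siegmund [12].** Suppose $\mathbb E_tV_{t+1}\le(1+\alpha_t)V_t-U_t+W_t$, with all terms nonnegative and $\sum(\alpha_t+W_t)<\infty$ almost surely. Then $V_t$ converges and $\sum U_t<\infty$ almost surely.
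- **Lévy's lemma [13].** If $0\le Z_t\le1$, then almost surely $\sum Z_t$ and $\sum\mathbb E_tZ_{t+1}$ converge or diverge together.
- **Burkholder–Davis–Gundy [14].** For $r\ge1$, a real martingale $X$ starting at zero satisfies $\|\max_i|X_i|\|_{L^r}\le C_r\|(\sum_i(X_{i+1}-X_i)^2)^{1/2}\|_{L^r}$.
- **Rosenthal's inequality [13], [14].** For $r\ge1$ and $Z_i\ge0$, we have $\mathbb E(\sum Z_{i+1})^r\le C_r[\mathbb E(\sum\mathbb E_iZ_{i+1})^r+\sum\mathbb EZ_{i+1}^r]$.

If a scalar action $w_t$ receives independent symmetric noise $\xi_{t+1}$, then one of the two signs of the noise adds to the magnitude of the noiseless update. Hence, for $r>0$,
$$\mathbb P(|w_{t+1}|\ge r\mid\mathcal F_t)\ge\tfrac12\,\mathbb P(\beta_t|\xi_{t+1}|\ge r\mid\mathcal F_t).\tag{6}$$

Multiplying $v$ and $M$ by a positive constant and dividing $\beta_t$ by it leaves (2) unchanged. In lower bounds that cover arbitrary stepsizes and arbitrary $\sigma$, we may therefore take $\lambda=1/2$.

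### A. Proof for Theorem 1

It suffices to consider $t\ge2$. Apply (5) at all times from $t$ onward, with restart time $\lceil t/2\rceil$. By Lemma 2, the supremum of the first term has mean square $O(t^{b-1})$, and $\sup_i\mathbb E\|M_{i+1}\|^2<\infty$. By Lemma 3 with $m=2$ and $B=0$, and monotone convergence, the supremum of the second term has mean square
$$O\Big(\sum_{i\ge t/2}\beta_i^2\Big)=O(t^{1-2b}).$$

For the reverse inequality, give the quadratic player noise $\xi_{s+1}$ equal to $\pm\sigma/\beta_s$ with probability $\beta_s^2/2$ each, and zero otherwise. By (6),
$$\mathbb P\Big(\sup_{s>t}|w_s|\ge\sigma\Big)\ge1-\prod_{s\ge t}(1-\beta_s^2/2)\ge C^{-1}t^{1-2b}.$$
Since $|v(w)|=|w|/(2\lambda)$, the claim follows. ∎

### B. Proof for Theorem 2

Fix a schedule and put $\kappa_t=\phi_t\beta_t^2$.

*Step 1. If $\sum\kappa_t<\infty$ and $\delta\phi_t/t\le\beta_t\le\lambda$ for some $\delta>0$, the schedule guarantees $\phi$.*

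Lemma 2 applies, with $S_t\to\infty$. Let $T$ run over the powers of two. For $2T\le t\le4T$, we have $\phi_t\le2\phi_T$ and $\sum_{i=T}^{t-1}\beta_i\ge\delta\phi_T/2$. By (5),
$$\phi_t\|v(x_t)\|^2\le C\operatorname{dist}(x_T,\mathcal X^*)^2+C\phi_T\max_{T\le i\le4T}\|x_i-y_i^T\|^2 .$$
The first term tends to zero almost surely. By Lemma 3, the second has expectation at most $C\sum_{i=T}^{4T}\kappa_i$. This is summable over $T$, so the second term also tends to zero almost surely.

*Step 2. If $\sum\kappa_t=\infty$, the schedule fails $\phi$.*

Let $H_t=1+\sum_{i\le t}\kappa_i$ and $\pi_t=\kappa_t/H_t$. Every tail of $\sum\pi_t$ is at least one, because $\sum_{s<i\le t}\pi_i\ge1-H_s/H_t$. Hence $\sum\pi_t=\infty$.

Give the quadratic player noise $\xi_{t+1}$ equal to $\pm\sigma/\sqrt{\pi_t}$ with probability $\pi_t/2$ each, and zero otherwise. By (6), the event $\phi_tw_{t+1}^2\ge\sigma^2H_t$ has conditional probability at least $\pi_t/2$. By Lévy's lemma it occurs infinitely often almost surely. Since $H_t\to\infty$ and $\phi_{t+1}\ge\phi_t$, the schedule fails $\phi$.

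*Step 3. If $\sum\kappa_t<\infty$ and $\phi_t/(1+S_t)$ is unbounded, the schedule fails $\phi$.*

Here $\beta_t\to0$. Construct the game (1) recursively. Given $\rho_k$, choose $n_k\ge k$ with $\rho_k^2\phi_{n_k}\ge k(1+S_{n_k})$, and set $A_k=1+S_{n_k}$. Start from $z_1=1$ without noise.

If $v(z_t)\not\to0$, the claim holds because $\phi_t\to\infty$. Otherwise Lemma 4 gives $S_{\tau_k}>S_{n_k}$ for large $k$. Thus $\tau_k>n_k$ and $\phi_{\tau_k}|v(z_{\tau_k})|^2\ge2^{-11}k$.

*Step 4. Conclusion.*

Step 1 proves (a). Steps 1–3 prove (c), since (3) has $S_t\asymp t^{1-b}$.

For (b), suppose that a schedule does not fail $\phi$. By Steps 2 and 3, $\sum\kappa_t<\infty$ and $\phi_t\le C(1+S_t)$. Regularity gives $\sqrt{\phi_t}\,\beta_i\le(t/i)^{1/4}\sqrt{\kappa_i}$ for $i\le t$. By Cauchy–Schwarz,
$$\phi_tS_t^2\le t^{1/2}\Big(\sum_{i\le t}i^{-3/4}\Big)\Big(\sum_{i\le t}i^{1/4}\kappa_i\Big)\le4t^{3/4}\sum_{i\le t}i^{1/4}\kappa_i .$$
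Since $\sum_{t\ge i}t^{-5/4}\le5i^{-1/4}$, we obtain the Hardy-type bound $\sum_t\phi_tS_t^2/t^2\le20\sum_i\kappa_i$. Using also $\phi_t=O(\sqrt t)$,
$$\sum_t\frac{\phi_t^3}{t^2}\le C\sum_t\frac{\phi_t(1+S_t^2)}{t^2}<\infty .$$
This proves (b). ∎

### C. Proof for Theorem 3

We have $\beta_t\le\min\{\lambda,4ct^{-2/3}\}$, so Lemma 2 applies. Let $\mathcal G_j=\mathcal F_{2\cdot8^j}$ and $\varepsilon_j=\bar v_j-v(x_{8^j})$. Orthogonality of martingale differences gives $\mathbb E\|\varepsilon_j\|^2\le C8^{-j}$. Therefore
$$\sum_j2^j\,\mathbb E\|\varepsilon_j\|^2<\infty .\tag{7}$$

Within block $j$, write $y=y^{8^j}$, $\Delta_t=x_t-y_t$ and $t'=8^{j+1}$. The block has $6\cdot8^j$ rounds governed by (4). In each of them, $\beta_t^2\mathbb E_t\|M_{t+1}\|^2\le c^2\sigma^2\theta_j^216^{-j}$. Summing the one-step inequality (11) of Appendix II gives
$$\mathbb E\Big[\|\Delta_{t'}\|^2+\lambda\sum_{8^j\le t<t'}\beta_t\|v(x_t)-v(y_t)\|^2\ \Big|\ \mathcal G_j\Big]\le6c^2\sigma^2\theta_j^22^{-j}.\tag{8}$$

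*Step 1. The noiseless endpoints.* Put $r_j=\min\{1,2^j\|v(y_{t'})\|^2\}$. By (8) and Lemma 2, the sum of $\beta_t\|v(y_t)\|^2$ over all blocks is almost surely finite. The stepsizes in block $j$ sum to at least $6c\theta_j2^j/\sup_t\sqrt{1+\|x_t\|^2}$, and $\|v(y_t)\|$ is nonincreasing within the block. Hence $\sum\theta_jr_j<\infty$ almost surely.

Also, $\|v(y_{t'})\|\le\|\bar v_j\|+\|\varepsilon_j\|$, so $r_j\le2\theta_j+2^{j+1}\|\varepsilon_j\|^2$. Multiplying by $r_j\le1$ and using (7) gives $\sum r_j^2<\infty$. By Lévy's lemma, $\sum\mathbb E[r_j^2\mid\mathcal G_j]<\infty$ almost surely.

*Step 2. The multipliers.* We have
$$\|\bar v_{j+1}\|\le\|v(y_{t'})\|+\|\Delta_{t'}\|/\lambda+\|\varepsilon_{j+1}\| .$$
Put $e_j=6\cdot2^j(\|\Delta_{t'}\|^2/\lambda^2+\|\varepsilon_{j+1}\|^2)$. Then $\theta_{j+1}\le6r_j+\min\{1,e_j\}$, and so $\theta_{j+1}^2\le72r_j^2+2e_j$. Since $72c^2\sigma^2/\lambda^2\le1/2$, inequality (8) gives
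$$\mathbb E[\theta_{j+1}^2\mid\mathcal G_j]\le\tfrac12\theta_j^2+\mathbb E\big[72r_j^2+12\cdot2^j\|\varepsilon_{j+1}\|^2\mid\mathcal G_j\big].$$
The last term is almost surely summable by Step 1 and (7). Robbins–Siegmund now gives $\sum\theta_j^2<\infty$ almost surely. In particular, $2^j\|\bar v_j\|^2\to0$.

*Step 3. All iterates.* Let $\Delta_j^*$ be the maximum of $\|\Delta_t\|$ over block $j$. Lemma 3, applied conditionally on $\mathcal G_j$, gives $\mathbb E[2^j(\Delta_j^*)^2\mid\mathcal G_j]\le C\theta_j^2$. Lévy's lemma, applied to $\min\{1,2^j(\Delta^*_j)^2\}$, shows that $2^j(\Delta_j^*)^2\to0$ almost surely.

Throughout block $j$, we have $t^{1/3}\le2^{j+1}$ and
$$\|v(x_t)\|\le\|\bar v_j\|+\|\varepsilon_j\|+\Delta_j^*/\lambda=o(2^{-j/2}).$$
This proves the theorem. ∎

### D. Proof for Theorem 4

Write $a=a(p)<1/2$. Let $T$ be a large power of two and put $\beta=T^{a-1}$. Then $\beta_i\asymp\beta$ for $T/2\le i\le3T$, and
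$$T^{a/2}\beta=T^{-1/p},\qquad T^{a/2}\beta^{1/2}=T^{a-1/2}.\tag{9}$$
Let $L_0$ be the power of two with $1\le\beta L_0<2$. Put $L_j=2^jL_0$ for $0\le j\le J$, where $L_J=T/4$. Let $D_j$ be the maximum of $\|x_i-y_i^s\|$ over multiples $s$ of $L_j$ in $[T/2,2T]$ and times $s\le i\le s+2L_j$.

*Step 1. Chaining.* Fix $t\in[T,2T)$. Put $t_{-1}=t$ and $t_j=(\lfloor t/L_j\rfloor-1)L_j$. Then $t_J\ge T/2$, $L_0\le t-t_0<2L_0$, and $t_j-t_{j+1}\in\{L_j,2L_j\}$. For every $j$, the stepsizes on $[t_j,t_{j-1})$ therefore sum to at least $2^j/C$.

Let $g_j=\|v(y^{t_j}_{t_{j-1}})\|$. The Lipschitz bound gives $\|v(x_t)\|\le g_0+D_0/\lambda$. For $j<J$, apply Lemma 1 to $y^{t_j}$ and $y^{t_{j+1}}$ on $[t_j,t_{j-1}]$ to get
$$g_j\le g_{j+1}+C2^{-j/2}D_{j+1}.$$
Comparison with the nearest NE gives $g_J\le CT^{-a/2}\operatorname{dist}(x_{t_J},\mathcal X^*)$. Therefore
$$T^{a/2}\max_{T\le t<2T}\|v(x_t)\|\le C\sup_{s\ge T/2}\operatorname{dist}(x_s,\mathcal X^*)+CT^{a/2}\sum_{j=0}^J2^{-j/2}D_j .\tag{10}$$
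The first term tends to zero almost surely by Lemma 2.

*Step 2. Truncation.* We truncate as in the Marcinkiewicz–Zygmund strong law. Fix an integer $K$, on which constants may now depend. For $T/2\le i<3T$, put
$$M'_{i+1}=M_{i+1}\mathbf 1\{1+\|x_i\|\le K,\ \|M_{i+1}\|\le T^{1/p}(1+\|x_i\|)\}.$$
Run (2) from $x_{T/2}$ with $M'$ in place of $M$, and define $D'_j$ from this trajectory.

The sum of $3T\,\mathbb P(Y^p>T)$ over powers of two is finite. By Borel–Cantelli, almost surely on $\{1+\sup_i\|x_i\|\le K\}$, we have $D_j'=D_j$ for all $j$ once $T$ is large. Assumptions 2 and 3 give
$$\|\mathbb E_iM'_{i+1}\|\le CT^{1/p-1},\qquad \mathbb E_i\|M'_{i+1}\|^2\le C,\qquad \mathbb E\|M'_{i+1}\|^m\le C\,\mathbb E\min\{Y,T^{1/p}\}^m .$$

*Step 3. Moments.* Fix $m>p$ with $m(1/2-a)>1$. On a window of length $2L_j$, Lemma 3 applies with
$$B\le C\beta L_jT^{1/p-1}\le C\beta L_j^{1/2}.$$
There are at most $2T/L_j$ windows. Bounding $\mathbb EQ^{m/2}$ by Rosenthal's inequality and summing over the windows gives
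$$\mathbb E(D'_j)^m\le CT(2^j\beta)^{m/2}+CT\beta^m\,\mathbb E\min\{Y,T^{1/p}\}^m .$$
By Minkowski's inequality and (9),
$$\mathbb E\Big(T^{a/2}\sum_j2^{-j/2}D'_j\Big)^m\le C(\log T)^m\,T^{1-m(1/2-a)}+CT\,\mathbb E\min\{1,(Y^p/T)^{m/p}\}.$$
The first term is summable over powers of two. For the second, splitting the sum at $T=Y^p$ gives two geometric series, with total expectation at most $C\,\mathbb EY^p$.

Hence the last term of (10) tends to zero almost surely on $\{1+\sup_i\|x_i\|\le K\}$. By Lemma 2, the union of these events over $K$ has probability one. ∎

### E. Proof for Theorem 5

Write $a=a(p)$. Replacing $h_t$ by $\inf_{s\ge t}h_s$, we may assume that $h$ is nondecreasing. Set $n_0=1$. Recursively, given $\rho_k$, choose $n_k>n_{k-1}$ and $A_k$ so that
$$h_{n_k}\rho_k^2\ge k4^k,\qquad A_k=4^kn_k^a .$$
Players 1 and 2 play the game (1) from $z_1=1$ without noise. Player 3 is the quadratic player, with $w_1=0$ and the noise of Lemma 5. The combined game is $\frac12$-co-coercive with a unique NE, and its squared residual is $|v(z_t)|^2+w_t^2$.

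Fix a stepsize rule, and consider the event that $h_tt^a\|v(x_t)\|^2$ is bounded. On this event, $t^aw_t^2\to0$ and $v(z_t)\to0$. Outside a null set, Lemma 5 then gives $\beta_t\to0$ and $S_{n_k}<A_k$ for all large $k$.

Lemma 4 is deterministic, so it applies to the realized stepsizes. It yields times $\tau_k>n_k$ with
$$h_{\tau_k}\tau_k^a\,\|v(x_{\tau_k})\|^2\ge h_{n_k}n_k^a\,\frac{2^{-11}\rho_k^2}{4^kn_k^a}\ge2^{-11}k .$$
This contradicts boundedness, so the event has probability zero. ∎

## Appendix II. Proofs from Section V

### A. Proof for Lemma 1

For $0\le\beta\le\lambda$, expanding the square and using co-coercivity gives
$$\|x+\beta v(x)-x'-\beta v(x')\|^2\le\|x-x'\|^2-\lambda\beta\|v(x)-v(x')\|^2 .\tag{11}$$
If $\beta_i>0$ and $\delta=v(y_{i+1})-v(y_i)$, co-coercivity gives $\langle v(y_i),\delta\rangle\le-(\lambda/\beta_i)\|\delta\|^2$. Hence
$$\|v(y_{i+1})\|^2\le\|v(y_i)\|^2-(2\lambda/\beta_i-1)\|\delta\|^2\le\|v(y_i)\|^2 .$$
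If $\beta_i=0$, the residual is unchanged.

Summing (11) gives $\lambda\sum_{i=s}^{t-1}\beta_i\|v(y_i)-v(y_i')\|^2\le\|y_s-y'_s\|^2$. Choose $i\in[s,t)$ minimizing $\|v(y_i)-v(y_i')\|$. The claim follows from
$$\|v(y_t)\|\le\|v(y_i)\|\le\|v(y_s')\|+\|v(y_i)-v(y_i')\| .\qquad∎$$

### B. Proof for Lemma 2

For any $\mathcal F_t$-measurable $x^*\in\mathcal X^*$, inequality (11) gives
$$\mathbb E_t\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-\lambda\beta_t\|v(x_t)\|^2+\sigma^2\bar\beta_t^2(1+\|x_t\|^2).$$
First fix $x^*$ and use $\|x_t\|^2\le2\|x_t-x^*\|^2+2\|x^*\|^2$. Taking expectations and iterating bounds $\mathbb E\|x_t\|^2$. Robbins–Siegmund gives almost sure boundedness and $\sum\beta_t\|v(x_t)\|^2<\infty$.

Next take $x^*$ to be the projection of $x_t$ onto $\mathcal X^*$. The last term of the recursion is almost surely summable, so Robbins–Siegmund shows that $\operatorname{dist}(x_t,\mathcal X^*)$ converges. If $S_t\to\infty$, then $v(x_t)\to0$ along a subsequence. A further subsequence converges to an NE, so the limiting distance is zero. ∎

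### C. Proof for Lemma 3

Let $\Delta_i=x_i-y_i^s$ and $\Delta^*=\max_i\|\Delta_i\|$. By (11), $\Delta_{i+1}=\tilde\Delta_i+\eta_{i+1}$, where $\tilde\Delta_i$ is $\mathcal F_i$-measurable and $\|\tilde\Delta_i\|\le\|\Delta_i\|$. In particular, $\Delta^*\le\sum\|\eta_{i+1}\|$ lies in $L^m$.

Let $X$ be the martingale with $X_s=0$ and increments $\langle\tilde\Delta_i,\eta_{i+1}-\mathbb E_i\eta_{i+1}\rangle$. Expanding squares and summing gives
$$(\Delta^*)^2\le Q+2B\Delta^*+2\max_i|X_i| .$$
The square root of the quadratic variation of $X$ is at most $\Delta^*(Q^{1/2}+B)$. Put $R=B+\|Q^{1/2}\|_{L^m}$. Burkholder–Davis–Gundy in $L^{m/2}$ and Cauchy–Schwarz give
$$\|\Delta^*\|_{L^m}^2\le R^2+C_mR\,\|\Delta^*\|_{L^m}.$$
Solving this quadratic inequality proves the lemma. ∎

### D. Proof for Lemma 4

*Co-coercivity.* Let $F(z)=\mu(|z|)z$, with $F(0)=0$. The function $f$ is $1$-Lipschitz and satisfies $0\le f(r)\le r$. Take nonzero $z,z'$ with moduli $r,r'$ and angle $\alpha$ between them. If $r$ and $r'$ lie in the same interval $[\rho_{k+1},\rho_k)$, then
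$$|F(z)-F(z')|^2=(f(r)-f(r'))^2+2f(r)f(r')(1-\cos\alpha)\le|z-z'|^2 .$$
Otherwise some $\rho_k$ lies between $r$ and $r'$, and
$$|F(z)-F(z')|\le f(r)+f(r')\le|r-r'|\le|z-z'| .$$
Since also $|F(z)|\le|z|$, the map $F$ is nonexpansive. So is $z+v(z)=\frac12(F(z)+2F(z/2))$, and this is equivalent to $\frac12$-co-coercivity.

*Utilities.* Let $u_1(x_1,x_2)=\int_0^{x_1}\operatorname{Re}v(s+\mathrm ix_2)\,ds$ and $u_2(x_1,x_2)=\int_0^{x_2}\operatorname{Im}v(x_1+\mathrm is)\,ds$. The map $v$ is Lipschitz. It is smooth outside a closed set consisting of the origin and countably many circles, and every line meets this set in countably many points. By dominated convergence, $u_1$ and $u_2$ are continuously differentiable.

*The equilibrium.* The numbers $r$ and $r/2$ cannot both belong to $\{\rho_k\}$, so $\operatorname{Im}\bar\mu(r)>0$ for all $r>0$. Hence $0$ is the only NE. For the same reason, $z_{t+1}=(1-\beta_t+\beta_t\bar\mu(|z_t|))z_t$ never equals zero, whatever the stepsizes.

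*The slow zones.* Suppose $\rho_k/8\le r\le\rho_k/2$. Then $\rho_{k+1}$ is the point of $\{\rho_j\}$ nearest to both $r$ and $r/2$, so
$$\bar\mu(r)=\Big(1-\frac{3\rho_{k+1}}{2r}\Big)e^{\mathrm i\omega_k},\qquad \frac{3\rho_{k+1}}{2r}\le\frac34\omega_k^2 .$$
Since $\omega_k\le1/2$, we get $\operatorname{Re}\bar\mu(r)\ge1-2\omega_k^2$ and $\operatorname{Im}\bar\mu(r)\ge\omega_k/2$. Whenever $|z_t|$ lies in this zone,
$$|v(z_t)|\ge\frac{\omega_k\rho_k}{16},\qquad |z_t|-|z_{t+1}|\le\beta_t\omega_k^2\rho_k .\tag{12}$$

*Crossing a zone.* Choose $t_0$ with $\beta_t\le1/4$ for $t\ge t_0$. Since $|\bar\mu|\le1$, we have $|z_t|/2\le|z_{t+1}|\le|z_t|$ from then on. The trajectory is bounded and $v(z_t)\to0$, so $z_t\to0$.

Take any $k$ with $\rho_k<|z_{t_0}|$. Let $s$ be the first time after $t_0$ with $|z_s|\le\rho_k/2$. Then $|z_s|>\rho_k/4$. Let $\tau_k\ge s$ be the last time with $|z_{\tau_k}|\ge\rho_k/8$. Summing (12) over $[s,\tau_k]$ gives
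$$\rho_k/8\le|z_s|-|z_{\tau_k+1}|\le\omega_k^2\rho_kS_{\tau_k}.$$
Thus $S_{\tau_k}\ge A_k$. The first bound in (12) gives $|v(z_{\tau_k})|^2\ge2^{-11}\rho_k^2/A_k$. ∎

### E. Proof for Lemma 5

Let $E=\{t^aw_t^2\to0\}$. Scaling $\xi$ scales $w$ and leaves $E$ unchanged, so it suffices to construct noise with a finite $p$-th moment.

*Case $2\le p<4$.* Put $q=p-\frac12$ and $\ell_k=n_k^{1/p}$. Let $\xi$ be symmetric with tail $G(r)=\mathbb P(|\xi|\ge r)$, where $G=1$ on $[0,1]$ and
$$G(r)=r^{-q}\sum_{k:\ \ell_k\ge r}2^{-k}\ell_k^{-1/2}\qquad(r>1).$$
This function is positive, nonincreasing and left-continuous, and it tends to zero. We set $G(\infty)=0$. The $p$-th moment is
$$\mathbb E|\xi|^p=1+p\sum_k2^{-k}\ell_k^{-1/2}\int_1^{\ell_k}r^{-1/2}\,dr\le1+2p .$$

Let $\gamma_t=\beta_tt^{a/2}$. By (6), the event $|w_{t+1}|\ge t^{-a/2}$ has conditional probability at least $G(1/\gamma_t)/2$. On $E$, only finitely many of these events occur. By Lévy's lemma, almost surely on $E$,
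$$\Gamma:=\sum_tG(1/\gamma_t)<\infty .$$
Since $G$ is positive and nonincreasing, $\gamma_t\to0$. In particular, $\beta_t\to0$.

The finitely many times with $\gamma_t\ge1$ contribute $O(1)$ to $S_{n_k}$. The times with $\gamma_t<1/\ell_k$ contribute at most
$$\ell_k^{-1}\sum_{t\le n_k}t^{-a/2}\le Cn_k^{1-1/p-a/2}=Cn_k^a .$$
At each remaining time, $\gamma_t^q\le2^k\ell_k^{1/2}G(1/\gamma_t)$. The conjugate exponent $q'$ is at most $3$, so $aq'/2\le3/4$. By Hölder's inequality, these times contribute at most
$$\big(2^k\ell_k^{1/2}\Gamma\big)^{1/q}\Big(\sum_{t\le n_k}t^{-aq'/2}\Big)^{1/q'}\le C(2^k\Gamma)^{1/q}\,n_k^{\frac1{2pq}+1-\frac1q-\frac a2}=C(2^k\Gamma)^{1/q}n_k^a .$$
The last equality uses $\frac1{2pq}-\frac1q=-\frac1p$. Hence $S_{n_k}=O(2^kn_k^a)$.

*Case $p\ge4$.* Here $a=1/2$. Let $\xi$ be a uniform random sign. With conditional probability at least $1/2$, we have $|w_{t+1}|\ge\beta_t$. For each rational $\epsilon>0$, Lévy's lemma therefore shows that almost surely on $E$, $\beta_t>\epsilon$ only finitely often. Thus $\beta_t\to0$.

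Fix $s$ and define the stopping time
$$\tau=\inf\{t\ge s:\sqrt t\,w_t^2>1\text{ or }\beta_t>1\}.$$
For $s\le t<\tau$, we have $|w_{t+1}|\le1$ and
$$\mathbb E_t\big[\sqrt{t+1}\,w_{t+1}^2\big]-\sqrt t\,w_t^2\ge-2\beta_t+\sqrt t\,\beta_t^2\ge\beta_t-\frac9{4\sqrt t}.$$
Multiply by $\mathbf 1\{t<\tau\}$, sum over $s\le t\le n$ and take expectations. This gives
$$\mathbb E\sum_{t=s}^{n}\beta_t\mathbf 1\{t<\tau\}\le\sqrt{n+1}+\tfrac92\sqrt n\le6\sqrt n .$$
Therefore $\sum_k2^{-k}n_k^{-1/2}\sum_{t=s}^{n_k}\beta_t\mathbf 1\{t<\tau\}$ has finite expectation. It follows that $S_{n_k}=O(2^kn_k^{1/2})$ almost surely on $\{\tau=\infty\}$. The union of these events over $s$ contains $E$ up to a null set. ∎
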